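\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PG}{\mathbb P^{\mathrm G}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\HH}{\mathbb H}
\newcommand{\I}{\mathbf I}
\newcommand{\trans}{\mathsf T}
\newcommand{\Sig}{\mathbf\Sigma_N}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calM}{\mathcal M}
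\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bY}{\mathbf Y}

\begin{document}
\begin{center}
{\large\bfseries Cauchy-Aggregated Ridge Tests at Vanishing Significance Levels:\\ The Sharp Range for Arbitrary Ridge Grids}\par\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Regularized alpha tests can be pooled over the ridge parameter by the Cauchy rule. The pooled test is known to have the correct size for a fixed finite grid, when the sample size $T$ tends to infinity first and the level $\eta$ tends to zero afterwards. We take the two limits together. With the number of assets proportional to $T$ and only four moments, the ratio of size to level tends to one throughout the range $\log(1/\eta)=o(T^{1/3})$, uniformly over all grids and weights in a compact ridge interval. This range cannot be enlarged for any grid or any innovation law. For $\log(1/\eta)=o(T^{1/2})$ we find the size inflation explicitly and remove it by a feasible correction. These results rest on a relative-error approximation for all increasing events of the ridge process, which also strengthens the known joint central limit theorem to a Cram\'er-type theorem.
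\end{abstract}

\noindent\textit{Keywords:} alpha test; Cauchy combination; moderate deviation; regularized GRS test; universality.

\section{Introduction}
A linear factor model prices a set of assets correctly when all of their regression intercepts, or alphas, vanish. The standard test of this restriction is that of \citet{GRS}. It inverts the residual sample covariance matrix, so it loses power when the number of assets $N$ is close to the number of dates $T$ and is undefined when $N>T$.

Adding a ridge to the covariance matrix removes this obstacle. The idea was introduced for mean testing by \citet{Chen}, extended to general linear hypotheses by \citet{LAP}, and applied to factor pricing by \citet{CKMS}. \citet{ARHT} proved weak convergence of the standardized statistic as a process in the ridge parameter. They also observed that its skewness inflates the size in finite samples. Since the best ridge depends on the unknown alternative, \citet{ZZ} pool the $p$-values from several ridges by the Cauchy rule of \citet{LiuXie}. Related finite-grid procedures appear in \citet{FZW} and \citet{ZZF}.

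\citet{ZZ} prove a joint normal limit for a fixed grid. They deduce that the size of the pooled test, divided by the level $\eta$, tends to one if $T\to\infty$ first and $\eta\downarrow0$ second. They leave open both levels that decrease with $T$ and grids that grow with $T$. The first question is central to the method. The Cauchy approximation improves as $\eta$ decreases, whereas the normal approximation deteriorates, and an iterated limit does not say at which levels both are accurate.

Existing tail results do not settle these questions. \citet{YangXue} give general conditions for combining approximate $p$-values. They assume relative accuracy of the marginal tails, which they verify for weighted sums with exponential moments. They also require joint exceedances to be negligible, whereas neighboring statistics on a dense ridge grid are almost identical. Relative-error, or Cram\'er-type, theorems for the unregularized Hotelling statistic in fixed dimension are due to \citet{LiuShao} and \citet{Jing}; see also \citet{LSSX}. We know of no such theorem for a ridge statistic with $N$ proportional to $T$, even at a single ridge.

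We answer both questions, under weaker assumptions than those of \citet{ZZ}. Let $w_T$ be any probability measure on a compact ridge interval, and let $p_{C,T}$ be the Cauchy $p$-value with weights $w_T$. If $\eta_T\to0$ and $\log(1/\eta_T)=o(T^{1/2})$, then under the null
\[
 \frac{\PP(p_{C,T}\le\eta_T)}{\eta_T}\sim\int\exp\Bigl\{\kappa_T(\lambda)\frac{x^3}{\sqrt T}\Bigr\}\,w_T(d\lambda),
 \qquad x=\Phi^{-1}(1-\eta_T).
\]
The coefficient $\kappa_T$ is explicit, is bounded away from zero, and does not depend on the innovation law. Hence the analytic rule is accurate down to levels with $\log(1/\eta_T)=o(T^{1/3})$ and no further. Estimating $\kappa_T$ gives a rule that is accurate for $\log(1/\eta_T)=o(T^{1/2})$. We also show that the Gaussian approximation to the whole ridge process has vanishing relative error for every increasing event of probability $\exp\{-o(T^{1/3})\}$.

With four moments, very large observations are far more likely than the events under study, so they cannot be removed by truncation. We use instead that adding one date can raise a suitable matrix version of the statistic by at most $C/\sqrt T$. This is a ridge analogue of the deletion inequality for self-normalized sums; see \citet[Lemma 2.2]{Jing}. It allows us to carry out Lindeberg's replacement method \citep[see][]{Chatterjee} with multiplicative errors. For general weights we adapt the change of measure of \citet{SY}, which uses a mixture of likelihood ratios.

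Section~\ref{sec:method} defines the statistics and lists the conditions. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} evaluates them in an example, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendices.

\medskip\noindent\textit{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\mathrm{op}}$ for the spectral norm, and $\preceq$ for the Loewner order. For a function of the ridge, $\|\cdot\|_\infty$ is the supremum norm, with the spectral norm used for matrix values. The standard normal distribution function is $\Phi$, and $a_T\sim b_T$ means $a_T/b_T\to1$. The positive constants $C$ and $c_0$ may change from line to line and are free of $T$.

\section{From a fixed grid to the ridge process}\label{sec:method}
\subsection{The model and the ridge statistic}
The excess returns $\bm y_t\in\R^N$ and factors $\bm f_t\in\R^p$ satisfy
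\[
 \bm y_t=\bm\alpha+\mathbf B\bm f_t+\Sig^{1/2}\bm u_t,\qquad t=1,\ldots,T.
\]
All probabilities are computed under $H_0:\bm\alpha=\bm0$, conditionally on the factors, which are independent of the innovations $\bm u_t$. Let $\mathbf X$ have rows $(1,\bm f_t^\trans)$, and put $\bM_X=\I_T-\mathbf X(\mathbf X^\trans\mathbf X)^{-1}\mathbf X^\trans$ and $d_T=T[(\mathbf X^\trans\mathbf X)^{-1}]_{11}$. Let $\widehat{\bm\alpha}$ be the least-squares intercept and $\mathbf S_T$ the residual covariance matrix with divisor $T$. The regularized statistic of \citet{CKMS} is
\[
 W_T(\lambda)=d_T^{-1}\widehat{\bm\alpha}^\trans(\mathbf S_T+\lambda\I_N)^{-1}\widehat{\bm\alpha},
 \qquad\lambda\in\calL=[\lambda_-,\lambda_+],
\]
where $0<\lambda_-<\lambda_+<\infty$ are fixed.

Put $\omega_\lambda(s)=s/(s+\lambda)$. For a probability measure $\nu$ on $[0,\infty)$, define the following functions of $\lambda$:
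\begin{equation}\label{eq:functionals}
\begin{gathered}
 h_\nu=\int\omega_\lambda\,d\nu,\qquad b_\nu=1-h_\nu,\qquad
 \sigma_\nu^2=2\int(\omega_\lambda-h_\nu)^2\,d\nu,\\
 \kappa_\nu=\frac4{3\sigma_\nu^3}\int(\omega_\lambda-h_\nu)^3\,d\nu+\frac{\sigma_\nu}{b_\nu}.
\end{gathered}
\end{equation}
Let $\widehat\nu_T$ be the empirical distribution of the positive eigenvalues of $\mathbf S_T$, padded with zeros to length $T$. Write $\widehat h,\widehat b,\widehat\sigma,\widehat\kappa$ for \eqref{eq:functionals} at $\widehat\nu_T$. The standardized statistic of \citet{CKMS} and \citet{ZZ} can be written as
\begin{equation}\label{eq:Z}
 Z_T(\lambda)=\frac{\sqrt T\,\widehat b(\lambda)^2}{\widehat\sigma(\lambda)}
 \Bigl\{W_T(\lambda)-\frac{\widehat h(\lambda)}{\widehat b(\lambda)}\Bigr\}.
\end{equation}
We set $Z_T=\widehat\kappa=0$ if $\mathbf S_T=\bm0$, and regard $Z_T$ as a random element of $C(\calL)$.

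\subsection{Regularity conditions}
\begin{assumption}\label{ass}
There is a constant $C_0$ such that, for all large $T$:
\begin{enumerate}[label=(\roman*)]
\item the $u_{it}$ are independent, with $\E u_{it}=0$, $\E u_{it}^2=1$ and $\E u_{it}^4\le C_0$;
\item $C_0^{-1}\le N/T\le C_0$, $\Sig\succeq0$, $\|\Sig\|_{\mathrm{op}}\le C_0$ and $\tr\Sig\ge N/C_0$;
\item $p$ is fixed, $\mathbf X$ has rank $p+1$, and $\max_t\{1-(\bM_X)_{tt}\}\le C_0/T$.
\end{enumerate}
\end{assumption}
The sampling and design conditions of \citet{ZZ} imply Assumption~\ref{ass}. Here the innovations need not be identically distributed, and neither $N/T$ nor the spectrum of $\Sig$ has to converge.

\subsection{Cauchy combination with general weights}
Let $g(x)=\tan[\pi\{\Phi(x)-1/2\}]$. For a nonrandom probability measure $w$ on $\calL$, define
\[
 C_T(w)=\int g\{Z_T(\lambda)\}\,w(d\lambda),\qquad
 p_{C,T}(w)=\frac12-\frac1\pi\arctan C_T(w).
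\]
The analytic rule rejects when $p_{C,T}(w)\le\eta$. This covers a single ridge, a grid of any size with any weights, and a continuum of ridges. The result that we improve is the following.

\begin{proposition}[{\citealp[Theorems 3.1 and 3.5]{ZZ}}]\label{prop:ZZ}
Fix $J$, distinct ridges $\lambda_1,\ldots,\lambda_J$, and a measure $w$ with these atoms. Under the conditions of that paper, $(Z_T(\lambda_j))_{j\le J}$ has a centered normal limit, and
\[
 \lim_{\eta\downarrow0}\lim_{T\to\infty}\PP\{p_{C,T}(w)\le\eta\}/\eta=1.
\]
\end{proposition}
Proposition~\ref{prop:ZZ} is not used in our proofs.

\section{Joint tail theory and size}\label{sec:theory}
\subsection{Cross-ridge correlation and skewness}
Let $\PG$ be the null law with the same $\Sig$ and $\mathbf X$ and standard normal innovations. Let $\nu_T$ be the mean of $\widehat\nu_T$ under $\PG$, and write $h_T,b_T,\sigma_T,\kappa_T$ for \eqref{eq:functionals} at $\nu_T$. Let $G_T$ be the centered Gaussian process on $\calL$ with covariance
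\[
 \Gamma_T(\lambda,\mu)=\frac{2\Cov_{\nu_T}(\omega_\lambda,\omega_\mu)}{\sigma_T(\lambda)\sigma_T(\mu)}.
\]

\begin{proposition}[Population quantities]\label{prop:pop}
Under Assumption~\ref{ass}, the functions $h_T$, $b_T$, $\sigma_T$, $\kappa_T$ and $\Gamma_T$ are positive and bounded away from zero and infinity, uniformly on $\calL$ for large $T$. Suppose also that $N/T\to c$ and that the spectral distribution of $\Sig$ converges to $H$. Put $\vartheta_j=c\int\{\tau/(y+\tau)\}^j\,dH(\tau)$, where $y=y(\lambda)>0$ solves $\lambda=y(1-\vartheta_1)$. Then, uniformly on $\calL$,
\begin{equation}\label{eq:kappa}
 \kappa_T(\lambda)\longrightarrow\kappa(\lambda)=\frac{\sqrt2}3\,
 \frac{\vartheta_3-\vartheta_2^3}{\{\vartheta_2(1-\vartheta_2)\}^{3/2}},
\end{equation}
and $\Gamma_T$ converges to the correlation kernel of \citet{ARHT} and \citet{ZZ}.
\end{proposition}

\subsection{Joint tail probabilities}
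A set $\calA\subset C(\calL)$ is \emph{increasing} if $f_1\in\calA$ and $f_2\ge f_1$ imply $f_2\in\calA$. The rejection regions of the Cauchy, maximum, harmonic-mean and Fisher combinations are all increasing.

\begin{theorem}[Joint Cram\'er-type theorem]\label{thm:joint}
Let Assumption~\ref{ass} hold, and let $\calA_T$ be increasing Borel sets with $\log\PP(G_T\in\calA_T)=o(T^{1/3})$. Then
\[
 \PP(Z_T\in\calA_T)\sim\PP(G_T\in\calA_T).
\]
\end{theorem}
Taking fixed upper orthants recovers the joint normal limit in Proposition~\ref{prop:ZZ}. At smaller probabilities the Gaussian process is no longer accurate, but the innovation law still has no effect.

\begin{theorem}[Invariance to the innovation law]\label{thm:univ}
Let Assumption~\ref{ass} hold, and let $\calA_T$ be increasing Borel sets with $\log\PG(Z_T\in\calA_T)=o(T^{1/2})$. Then
\[
 \PP(Z_T\in\calA_T)\sim\PG(Z_T\in\calA_T).
\]
\end{theorem}

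\subsection{Size at vanishing levels}
Write $x_\eta=\Phi^{-1}(1-\eta)$ and
\[
 \Lambda_T(\eta,w)=\int\exp\{\kappa_T(\lambda)x_\eta^3/\sqrt T\}\,w(d\lambda).
\]

\begin{theorem}[Size of the analytic rule]\label{thm:size}
Let Assumption~\ref{ass} hold, let $\eta_T\to0$ with $\log(1/\eta_T)=o(T^{1/2})$, and let $w_T$ be arbitrary probability measures on $\calL$. Then
\[
 \PP\{p_{C,T}(w_T)\le\eta_T\}\sim\eta_T\,\Lambda_T(\eta_T,w_T).
\]
\end{theorem}
There is no condition on the number of ridges, their spacing or their weights. Since $x_\eta^2\sim2\log(1/\eta)$ and $\kappa_T$ is bounded away from zero, the theorem determines the range of validity.

\begin{corollary}[The sharp range]\label{cor:range}
Let Assumption~\ref{ass} hold and let $\eta_T\to0$. If $\log(1/\eta_T)=o(T^{1/3})$, then
\begin{equation}\label{eq:range}
 \lim_{\bar\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_w\ \sup_{\eta_T\le\eta\le\bar\eta}
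 \Bigl|\frac{\PP\{p_{C,T}(w)\le\eta\}}\eta-1\Bigr|=0.
\end{equation}
Otherwise \eqref{eq:range} fails, even when the supremum over $w$ is replaced by any single sequence $w_T$.
\end{corollary}
The failure takes the form of over-rejection. It occurs under every innovation law allowed by Assumption~\ref{ass}, including the normal law.

\subsection{A corrected rule}
Define $\widehat\Lambda_T$ by putting $\widehat\kappa$ in place of $\kappa_T$ in $\Lambda_T$. It depends on the data only through the eigenvalues of $\mathbf S_T$.

\begin{corollary}[Feasible correction]\label{cor:correct}
Under the conditions of Theorem~\ref{thm:size},
\[
 \PP\{p_{C,T}(w_T)\le\eta_T/\widehat\Lambda_T(\eta_T,w_T)\}\sim\eta_T.
\]
\end{corollary}
Like the original rule, the corrected rule needs neither resampling nor an estimate of the cross-ridge correlations.

\section{An example}\label{sec:example}
Take $\Sig=\I_N$, $N/T\to2$ and the single ridge $\lambda=1$. Then $y=1+\sqrt2$ and $\vartheta_j=2(2+\sqrt2)^{-j}$, so \eqref{eq:kappa} gives $\kappa(1)\approx0.398$. At any polynomial level $\eta_T=T^{-a}$ with $a>0$, the ratio of size to level tends to one. At $\eta_T=\exp(-T^{1/3})$ it tends to $\exp\{2^{3/2}\kappa(1)\}\approx3.08$, while for the corrected rule it still tends to one. These numbers are evaluations of the limit formulas, not simulation results.

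\section{Conclusion}\label{sec:conclusion}
Under four moments, the analytic Cauchy calibration of ridge alpha tests is valid down to levels with $\log(1/\eta)=o(T^{1/3})$, whatever the grid, and this range is sharp. The obstruction is the skewness of the ridge statistic, which can be estimated and corrected. We do not claim that the range $o(T^{1/2})$ in Theorem~\ref{thm:univ} and Corollary~\ref{cor:correct} is optimal. Our results concern the null hypothesis and nonrandom weights. They do not cover the estimated trace scale of \citet[Corollary 3.3]{ZZ}, which need not concentrate exponentially under four moments.

\appendix
\section{Preliminaries for the tail approximations}
Assumption~\ref{ass} is in force throughout the appendices, and $T$ is large.

\subsection{Function spaces and moment inequalities}
Fix a rectangular contour $\mathcal C$ around $\calL$, a closed rectangle $\mathcal K$ containing $\mathcal C$ in its interior, and a contour $\mathcal C'$ around $\mathcal K$, all in the half-plane $\operatorname{Re}z>0$. A complex ridge $z$ always lies on or inside $\mathcal C'$.

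Let $\HH$ be the Sobolev space of scalar, vector or matrix functions on $\calL$ with norm $\|f\|_\HH^2=|f(\lambda_-)|^2+\int_\calL|f'|^2$. Then $\|f\|_\infty\le C\|f\|_\HH$ and $\|f_1f_2\|_\HH\le C\|f_1\|_\HH\|f_2\|_\HH$. If $f$ is analytic in the half-plane, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
 \|f\|_\HH^j\le C\oint_{\mathcal C}|f(z)|^j\,|dz|,\qquad j=1,2,4.
\end{equation}
We use the Rosenthal inequality \citep{Burkholder,Pinelis}: for martingale differences $\Delta_t$ in a Hilbert space and $j\ge2$,
\begin{equation}\label{eq:rosenthal}
 \E\Bigl\|\sum_t\Delta_t\Bigr\|^j\le C_j\E\Bigl\{\sum_t\E(\|\Delta_t\|^2\mid\calF_{t-1})\Bigr\}^{j/2}+C_j\sum_t\E\|\Delta_t\|^j.
\end{equation}

\subsection{Population quantities}
\begin{proof}[Proof of Proposition~\ref{prop:pop}]
Every subsequence has a further subsequence along which the limits $c$ and $H$ exist, with $\int\tau\,dH\ge1/C_0$. It therefore suffices to treat the convergent case and show that all limits are positive.

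The projection $\bM_X$ is a perturbation of bounded rank. By the Mar\v cenko--Pastur theorem in the form of \citet{Silverstein}, $\nu_T$ converges weakly to a law $\nu$ for which $y=\{\int(s+\lambda)^{-1}d\nu(s)\}^{-1}$ solves $\lambda=y(1-\vartheta_1)$. The solution is unique because $1-\vartheta_1-\lambda/y$ increases in $y$. The moments of $\omega_\lambda$ converge uniformly on $\calL$ by equicontinuity.

Write $b=b_\nu=\lambda/y=1-\vartheta_1$. We have $0<\vartheta_2\le\vartheta_1<1$, and differentiation in $\lambda$ gives
\[
 y'=(1-\vartheta_2)^{-1},\qquad yy''=-2y'^3(\vartheta_2-\vartheta_3).
\]
Differentiating $1/y=\int(s+\lambda)^{-1}d\nu$ once and twice then gives
\[
 \int(1-\omega_\lambda)^2d\nu=b^2y',\qquad\int(1-\omega_\lambda)^3d\nu=b^3y'^3(1-\vartheta_3).
\]
Hence $\sigma_\nu^2=2b^2y'\vartheta_2>0$ and
\[
 \int(\omega_\lambda-h_\nu)^3d\nu+\frac{3\sigma_\nu^4}{4b}
 =b^3\{y'^3\vartheta_3-(y'-1)^3\}=b^3y'^3(\vartheta_3-\vartheta_2^3).
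\]
Multiplying by $4/(3\sigma_\nu^3)$ proves \eqref{eq:kappa}. The limit is positive, since Cauchy--Schwarz gives $\vartheta_3\ge\vartheta_2^2/\vartheta_1>\vartheta_2^3$.

The law $\nu$ is nondegenerate and each $\omega_\lambda$ is strictly increasing, so $\Cov_\nu(\omega_\lambda,\omega_\mu)>0$. With $\xi_\lambda=1/b(\lambda)-1$, partial fractions give
\[
 \Cov_\nu(\omega_\lambda,\omega_\mu)=b(\lambda)b(\mu)\frac{\mu\xi_\mu-\lambda\xi_\lambda}{\mu-\lambda}.
\]
After normalization this is the kernel in \citet[equation (13)]{ZZ}.
\end{proof}
From now on $\rho_0\in(0,1)$ denotes a lower bound for $\Gamma_T$.

\subsection{A matrix form of the statistic}
Let $\bE$ have columns $\bm e_t=T^{-1/2}\Sig^{1/2}\bm u_t$. Let $\bm q$ be the unit vector in the direction of the first column of $\mathbf X(\mathbf X^\trans\mathbf X)^{-1}$. The least-squares formulas give $\widehat{\bm\alpha}/\sqrt{d_T}=\bE\bm q$ and $\mathbf S_T=\bE\bM_X\bE^\trans$.

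Choose a $T\times(p+1)$ matrix $\bR$ with the same column space as $\mathbf X$, first column $\sqrt T\bm q$, and $\bR^\trans\bR=T\I$. Its rows $\bm r_t^\trans$ satisfy $|\bm r_t|^2=T\{1-(\bM_X)_{tt}\}\le C_0$. Define the following functions of $z$:
\begin{gather*}
 \bQ=(\bE\bE^\trans+z\I)^{-1},\qquad\bG=\bE^\trans\bQ\bE,\qquad
 \bY=T^{-1/2}\{\bR^\trans\bG\bR-(\tr\bG)\I\},\\
 \bA=\Sig^{1/2}\bQ\Sig^{1/2},\qquad\bV=\Sig^{1/2}\bQ\bE\bR.
\end{gather*}
For real $\lambda$, put $\check b=1-\tr\bG/T$. The matrix $\check b\I-\bY/\sqrt T=\I-\bR^\trans\bG\bR/T$ is positive definite. By the Woodbury identity, the $(1,1)$ entry of its inverse is $1+W_T$. Substituting in \eqref{eq:Z} gives
\begin{equation}\label{eq:ZY}
 Z_T=\frac{\widehat b^2}{\widehat\sigma\check b^2}
 \Bigl[\bY\Bigl(\I-\frac{\bY}{\check b\sqrt T}\Bigr)^{-1}\Bigr]_{11}
 +\frac{\sqrt T\,\widehat b^2}{\widehat\sigma}\Bigl(\frac1{\check b}-\frac1{\widehat b}\Bigr).
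\end{equation}

Call an array $(\bm u_t)$ \emph{admissible} if its columns are independent and each either satisfies Assumption~\ref{ass}(i) or is identically zero. A superscript $(t)$ means that column $t$ is set to zero, and $\E_t$ integrates over that column only. Put
\[
 \bm a=\frac{\bV^{(t)\trans}\bm u_t}{\sqrt T},\quad
 k=\frac{\bm u_t^\trans\bA^{(t)}\bm u_t}T,\quad
 \ell=z\bm e_t^\trans(\bQ^{(t)})^2\bm e_t,\quad
 \bm\beta_t=\frac{\bA^{(t)}\bm u_t}{\sqrt T(1+k)},
\]
and let $\bar k=\E_tk$ and $\bar\ell=\E_t\ell$.

\begin{lemma}[Deleting one date]\label{lem:delete}
For an admissible array, $\bV=\sum_t\bm\beta_t\bm r_t^\trans$ and
\begin{gather}
 \bV-\bV^{(t)}=\bm\beta_t(\bm r_t-\bm a)^\trans,\quad
 \bA-\bA^{(t)}=-(1+k)\bm\beta_t\bm\beta_t^\trans,\quad
 \tr\bG-\tr\bG^{(t)}=\frac\ell{1+k},\notag\\
 \bD_t:=\sqrt T(\bY-\bY^{(t)})=\bm r_t\bm r_t^\trans-\frac{(\bm r_t-\bm a)(\bm r_t-\bm a)^\trans+\ell\I}{1+k}.\label{eq:D}
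\end{gather}
In particular, $\bD_t\preceq C_0\I$ on $\calL$. Uniformly in $z$, and for every fixed $\bm g\in\mathbb C^N$,
\begin{gather}
 \|\bA\|_{\mathrm{op}}\le C,\qquad|\bV|^2\le CT,\qquad|1+k|\ge1,\qquad|\bm\beta_t|+|\ell/(1+k)|\le C,\notag\\
 \E_t|\bm a|^4\le C,\qquad\E_t|\bm g^\trans\bA^{(t)}\bm u_t|^4\le C|\bm g|^4,\qquad
 \E_t(|k-\bar k|^2+|\ell-\bar\ell|^2)\le C/T,\notag\\
 \Bigl|\frac1{1+k}-\frac1{1+\bar k}\Bigr|+\Bigl|\frac\ell{1+k}-\frac{\bar\ell}{1+\bar k}\Bigr|
 \le C\min(1,|k-\bar k|+|\ell-\bar\ell|).\label{eq:ratio}
\end{gather}
\end{lemma}
\begin{proof}
The identities follow from
\[
 \bQ=\bQ^{(t)}-\frac{\bQ^{(t)}\bm e_t\bm e_t^\trans\bQ^{(t)}}{1+k},\qquad
 \bE\bR=\bE^{(t)}\bR+\bm e_t\bm r_t^\trans,\qquad\tr\bG=N-z\tr\bQ.
\]
On $\calL$ we have $k,\ell\ge0$, which gives the one-sided bound.

The singular value decomposition gives $\|\bQ\|_{\mathrm{op}}+\|\bQ\bE\|_{\mathrm{op}}\le C$. With $v=|\bQ^{(t)}\bm e_t|$, it also gives $\operatorname{Re}k\ge v^2\operatorname{Re}z$, while $|\ell|\le|z|v^2$ and $|(1+k)\bm\beta_t|\le Cv$. This proves the first row of bounds. Together with $\operatorname{Re}\bar k\ge0$ and $|\bar\ell|\le C$, it proves \eqref{eq:ratio}. The second row follows from the elementary inequalities $\E|\bm g^\trans\bm u_t|^4\le C|\bm g|^4$ and $\Var(\bm u_t^\trans\mathbf H\bm u_t)\le C|\mathbf H|^2$ for fixed $\bm g$ and $\mathbf H$.
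\end{proof}

\begin{lemma}[Spectral concentration]\label{lem:spec}
For some $C_1\ge1$, the event
\[
 \mathcal E_T=\Bigl\{\sup_{z\in\mathcal K}\Bigl|\int\omega_z\,d(\widehat\nu_T-\nu_T)\Bigr|\le C_1T^{-1/2}\Bigr\}
\]
has probability at least $1-Ce^{-\sqrt T}$ under both $\PP$ and $\PG$. On this event, $\widehat h,\widehat b,\widehat\sigma,\widehat\kappa$ are uniformly within $CT^{-1/2}$ of $h_T,b_T,\sigma_T,\kappa_T$. Moreover, $\|\check b-\widehat b\|_\infty\le C/T$ always.
\end{lemma}
\begin{proof}
The function $\omega_z$ has bounded total variation on $[0,\infty)$, and $\bE\bE^\trans-\mathbf S_T$ has bounded rank. Interlacing gives $|T\int\omega_z\,d\widehat\nu_T-\tr\bG|\le C$, which includes the last assertion.

By Lemma~\ref{lem:delete}, the martingale differences of $\tr\bG$ across dates are bounded by $C$ and have conditional variances at most $C/T$. For each choice of signs, the exponential of $\pm\operatorname{Re}\pm\operatorname{Im}$ of such a difference therefore has conditional mean at most $1+C/T$. Hence $\E\exp|\tr\bG-\E\tr\bG|\le C$. By the Jensen and Markov inequalities, the average of $|\tr\bG-\E\tr\bG|$ over $\mathcal C'$ exceeds $\sqrt T$ with probability at most $Ce^{-\sqrt T}$. Cauchy's formula bounds the supremum over $\mathcal K$ by a multiple of this average.

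By \eqref{eq:ratio}, replacing one column by a Gaussian column changes $\E\tr\bG$ by at most $CT^{-1/2}$. The means under $\PP$ and $\PG$ thus differ by at most $C\sqrt T$. This proves the probability bound. Finally, $\omega_\lambda^2$ and $\omega_\lambda^3$ are linear combinations of $\omega_\lambda$, $\lambda\partial_\lambda\omega_\lambda$ and $\lambda^2\partial_\lambda^2\omega_\lambda$. Cauchy's estimates and Proposition~\ref{prop:pop} give the remaining assertion.
\end{proof}

\subsection{Gaussian innovations}
Let $T/2\le n\le T$, let $\gamma_1,\ldots,\gamma_n$ be independent standard normal variables, and put $\calM=n^{-1/2}\max_j|\sum_{i\le j}(\gamma_i^2-1)|$. The maximal form of Bernstein's inequality and summation by parts give
\begin{gather}
 \PP(\calM>Cv)\le2e^{-v^2}\qquad(1\le v\le\sqrt T),\label{eq:max}\\
 \Bigl|n^{-1/2}\sum_ic_i(\gamma_i^2-1)\Bigr|\le\calM\Bigl(|c_n|+\sum_{i<n}|c_{i+1}-c_i|\Bigr)\quad\text{for all real }c_i.\label{eq:abel}
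\end{gather}

Under $\PG$ the matrix $\bE^\trans\bE$ is orthogonally invariant. For a fixed unit vector $\bm g$, the process $\bm g^\trans\bY\bm g$ therefore has the law of $\sqrt T\sum_{i\le T}c_i(\gamma_i^2-1)/\sum_{i\le T}\gamma_i^2$, where the $c_i$ are the ordered and centered eigenvalues of $\bG$. These lie in $[-1,1]$, and their order does not depend on $\lambda$. By \eqref{eq:max}, \eqref{eq:abel}, polarization and \eqref{eq:ZY}, the event
\begin{equation}\label{eq:good}
 \mathcal E_T^*=\mathcal E_T\cap\{\|\bY\|_\infty+\|Z_T\|_\infty\le CT^{1/4}\}
 \quad\text{satisfies}\quad\PG(\mathcal E_T^*)\ge1-Ce^{-\sqrt T}.
\end{equation}

We also need an exact representation of $W_T$. From now on $n=T-p$. Restrict the quadratic form $\bE^\trans\bE$ to the $n$-dimensional range of the projection $\bM_X+\bm q\bm q^\trans$. Let $s_1\ge\cdots\ge s_n$ be its eigenvalues and $\nu^\circ$ their empirical distribution. Under $\PG$ its eigenvectors can be taken Haar distributed and independent of the $s_i$. Draw $n\rho\sim\chi_n^2$ independently of everything else, and let $\gamma_i$ be $\sqrt{n\rho}$ times the $i$th coordinate of $\bm q$ in the eigenbasis. Then the $\gamma_i$ are independent standard normal variables, independent of the $s_i$, and $\rho$ is independent of $Z_T$. The Sherman--Morrison formula gives
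\begin{equation}\label{eq:haar}
 B_T:=\frac{W_T}{1+W_T}=\frac1{n\rho}\sum_{i=1}^n\omega_\lambda(s_i)\gamma_i^2.
\end{equation}
Define
\[
 c_i(\lambda)=\frac{\omega_\lambda(s_i)-h_{\nu^\circ}(\lambda)}{\sigma_T(\lambda)},\qquad
 U=\frac1{\sqrt n}\sum_ic_i\gamma_i^2,\qquad
 \widetilde Z=U+\frac{\sigma_TU^2}{b_T\sqrt T}.
\]
We have $\sum_ic_i=0$. The sequences $c_i(\lambda)$ and $\partial_\lambda c_i(\lambda)$ are bounded and have bounded total variation in $i$, so \eqref{eq:abel} gives
\begin{equation}\label{eq:Ubound}
 \|U\|_\infty+\|U'\|_\infty\le C\calM.
\end{equation}

Call $(s_i)$ \emph{regular} if $\sup_{\mathcal K}|\int\omega_z\,d(\nu^\circ-\nu_T)|\le2C_1T^{-1/2}$. Interlacing gives $|\int\omega_z\,d(\nu^\circ-\widehat\nu_T)|\le C/T$, so $(s_i)$ is regular on $\mathcal E_T$. Put $\kappa_T^\circ=\kappa_T-\sigma_T/b_T$. Cauchy's estimates and the identity
\begin{equation}\label{eq:partial}
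 \omega_z\omega_{z'}=(z'\omega_{z'}-z\omega_z)/(z'-z)
\end{equation}
show that, uniformly for regular eigenvalues,
\begin{equation}\label{eq:cmoments}
 \frac2n\sum_ic_i(\lambda)c_i(\mu)=\Gamma_T(\lambda,\mu)+O(T^{-1/2}),\qquad
 \frac4{3n}\sum_ic_i^3=\kappa_T^\circ+O(T^{-1/2}).
\end{equation}

\begin{lemma}[Quadratic approximation]\label{lem:couple}
Let $1\le x\le T^{1/4}/2$. Outside an event of $\PG$-probability at most $Ce^{-4x^2}$,
\[
 \|U\|_\infty\le Cx,\qquad|\rho-1|\le Cx/\sqrt T,\qquad
 \|Z_T-\widetilde Z\|_\infty\le Cx(|\rho-1|+T^{-1/2}).
\]
\end{lemma}
\begin{proof}
Work on $\mathcal E_T\cap\{\calM\le Cx\}$, where the first two bounds hold. By \eqref{eq:Z} and \eqref{eq:haar},
\[
 Z_T=\frac{\sqrt T(B_T-\widehat h)}{\widehat\sigma}\Bigl(1-\frac{B_T-\widehat h}{\widehat b}\Bigr)^{-1},\qquad
 B_T-\widehat h=\frac{\sigma_TU}{\rho\sqrt n}+O(T^{-1}).
\]
The first factor is $U+O(x|\rho-1|+x/\sqrt T)$. The second is $1+\sigma_TU/(b_T\sqrt T)+O(x^2/T)$. Multiply them and use $x^3/T\le x/\sqrt T$.
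\end{proof}

\begin{lemma}[Small shifts]\label{lem:shift}
Let $\zeta$ be either $G_T$, or $Z_T$ under $\PG$. For an increasing Borel set $\calA$, $1\le x\le T^{1/4}$ and $0\le s\le x$,
\begin{equation}\label{eq:shift}
 \PP(\zeta+s\in\calA)\le e^{Cxs}\PP(\zeta\in\calA)^{1-s/x}+Ce^{-\sqrt T}.
\end{equation}
Consequently, if $x=o(T^{1/4})$ and $\varpi=\PP(\zeta\in\calA)\ge e^{-2x^2}$, then
\begin{equation}\label{eq:regular}
\begin{aligned}
 \PP(\zeta+s\in\calA)&\le\{1+o(1)\}e^{Cxs}\varpi&&\text{uniformly for }0\le s\le x,\\
 \PP(\zeta-s_T\in\calA)&\ge\{1-o(1)\}\varpi&&\text{whenever }0\le xs_T\to0.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Assume $s>0$. Under $\PG$, the statistic $Z_T$ is a function of $\mathbf S_T$ and the independent vector $\bm u^*=\sum_tq_t\bm u_t\sim\mathcal N(\bm0,\I_N)$. Multiplying $\bm u^*$ by $\sqrt{1+r}$ adds $r\sqrt T\,\widehat b^2W_T/\widehat\sigma$ to $Z_T$. On $\mathcal E_T^*$ we have $W_T\ge c_0$, so the added term is at least $s$ when $r=Cs/\sqrt T$. The likelihood ratio $L$ of $\mathcal N\{\bm0,(1+r)\I_N\}$ to $\mathcal N(\bm0,\I_N)$ satisfies
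\[
 \log L\le\frac r{2(1+r)}(|\bm u^*|^2-N).
\]
Since $rx/s=Cx/\sqrt T\to0$, we get $\E L^{x/s}\le e^{Cx^2}$. H\"older's inequality and \eqref{eq:good} give \eqref{eq:shift}.

For $G_T$, add the function $v\Gamma_T(\lambda_-,\cdot)\ge s$, where $v=s/\rho_0$. The likelihood ratio is $L=\exp\{vG_T(\lambda_-)-v^2/2\}$, and again $\E L^{x/s}\le e^{Cx^2}$.

The first line of \eqref{eq:regular} follows from $\varpi^{-s/x}\le e^{2xs}$. For the second, apply \eqref{eq:shift} to $\{f:f-s_T\in\calA\}$. This bounds its probability below by $[\{1-o(1)\}\varpi]^{1/(1-s_T/x)}\sim\varpi$.
\end{proof}

\section{Proofs of the joint tail approximations}
\subsection{Smoothing an increasing set}
Consider continuous functions on $\calL$ with values in the symmetric matrices of a fixed size, ordered pointwise by $\preceq$. Scalar functions are a special case. For a nonempty increasing set $\calB$, put
\[
 F(\bM)=\sup\{s\in\R:\bM-s\I\in\calB\}.
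\]
Then $\{F>0\}\subset\calB\subset\{F\ge0\}$ and $F(\bM+s\I)=F(\bM)+s$. The function $F$ is increasing. It is finite and $1$-Lipschitz for $\|\cdot\|_\infty$, unless $\calB$ is the whole space. In that case we take $F\equiv\infty$ and $\Psi\equiv1$ below, and all statements are trivial.

Let $\mathbf N$ be a symmetric matrix process whose entries on and above the diagonal are independent Brownian motions on $\calL$, started from independent standard normal values. For $1\le K\le T^{1/4}$ and $d\in\R$, define
\[
 F_K(\bM)=\E F(\bM+\mathbf N/K),\qquad\psi(v)=\frac1{1+e^{-v}},\qquad
 \Psi=\psi(KF_K+d),\qquad\theta=\frac K{\sqrt T}.
\]

\begin{lemma}[Smooth weights]\label{lem:smooth}
We have $|F_K-F|\le C/K$. The function $\Psi$ is increasing, and $\log\Psi$ is $K$-Lipschitz for $\|\cdot\|_\infty$. As multilinear forms on $\HH$, its derivatives satisfy $\|\nabla^j\Psi\|\le CK^j\Psi$ for $j\le3$. The constants do not depend on $\calB$ or $d$.
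\end{lemma}
\begin{proof}
The first three claims follow from $\E\|\mathbf N\|_\infty\le C$ and $0\le(\log\psi)'\le1$. For symmetric $\mathbf H\in\HH$, the Cameron--Martin formula gives
\[
 F_K(\bM+\mathbf H)-F(\bM)=\E\bigl[\{F(\bM+\mathbf N/K)-F(\bM)\}\,e^{K\iota(\mathbf H)-K^2\Var\iota(\mathbf H)/2}\bigr].
\]
Here the Wiener integral $\iota(\mathbf H)$ is linear in $\mathbf H$ and is centered normal with variance at most $\|\mathbf H\|_\HH^2$. The term in braces has $L^2$ norm at most $C/K$. Differentiation at $\mathbf H=\bm0$ and Cauchy--Schwarz give $\|\nabla^jF_K\|\le CK^{j-1}$. The chain rule and $|\psi^{(j)}|\le C\psi$ finish the proof.
\end{proof}

\begin{lemma}[Removing the smoothing]\label{lem:unsmooth}
Let $x\ge1$, $K/x\to\infty$ and $\varpi\ge e^{-2x^2}$. Let $\bM$ and $\bM'$ be random functions with $\E\Psi(\bM)\sim\E\Psi(\bM')$ for every fixed $d$. Suppose that, for some $c_0>0$,
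\begin{align*}
 \PP\{F(\bM')>-s\}&\le\{1+o(1)\}e^{Cxs}\varpi&&\text{uniformly for }0\le s\le c_0x,\\
 \PP\{F(\bM')>s_T\}&\ge\{1-o(1)\}\varpi&&\text{whenever }0<xs_T\to0.
\end{align*}
Then $\PP\{F(\bM)>0\}\sim\PP\{F(\bM)\ge0\}\sim\varpi$.
\end{lemma}
\begin{proof}
Let $\xi$ be an independent logistic variable. Then
\[
 \E\psi\{KF(\bM')+d\}=\PP\{F(\bM')>-(\xi+d)/K\}.
\]
Given $\xi$, the last probability divided by $\varpi$ tends to one. On $\{\xi+d\le c_0Kx\}$ this ratio is eventually dominated by the integrable function $2e^{|\xi+d|/2}$. The complementary event has probability at most $e^{d-c_0Kx}=o(\varpi)$. Thus $\E\psi\{KF(\bM')+d\}\sim\varpi$ for every fixed $d$.

Since $|KF_K-KF|\le C$ and $\psi$ is increasing, the same holds with $F_K$ in place of $F$. By hypothesis it then holds for $F_K(\bM)$, and so for $F(\bM)$. Finally, for all real $v$,
\[
 \psi(d)\mathbf 1\{v\ge0\}\le\psi(v+d),\qquad
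 \psi(v-d)\le\mathbf 1\{v>0\}+2e^{-d}\psi(v).
\]
Put $v=KF(\bM)$, take expectations, and let $T\to\infty$ and then $d\to\infty$.
\end{proof}

\subsection{Moments under the weighted law}
Fix a date $t$ of an admissible array, and define
\[
 \varphi_t(\bD)=\Psi(\bY^{(t)}+\bD/\sqrt T)/\Psi(\bY^{(t)}).
\]
This function does not depend on $\bm u_t$. On the convex set $\{\bD\preceq C_0\I\}$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:phi}
 \varphi_t\le e^{C_0\theta},\qquad\|\nabla^j\varphi_t\|\le C\theta^j\quad(j\le3).
\end{equation}
This is where monotonicity is used. Also $|\log\varphi_t(\bD)|\le\theta\|\bD\|_\infty$ for every $\bD$, so $|\nabla\varphi_t(\bm0)[\bD]|\le\theta\|\bD\|_\infty$. Lemma~\ref{lem:delete} and \eqref{eq:cauchy} give $\|\bD_t\|_\HH\le C(1+\|\bm a\|_\HH^2)$ and $\E_t\|\bm a\|_\HH^4\le C$. Using Jensen's inequality for the lower bound, we obtain
\begin{equation}\label{eq:phimoments}
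 \varphi_t(\bD_t)\le e^{C\theta},\qquad\E_t\varphi_t(\bD_t)\ge e^{-C\theta},\qquad
 \E_t\{\varphi_t(\bD_t)-1\}^2\le C\theta^2.
\end{equation}

\begin{lemma}[Weighted moments]\label{lem:weighted}
For an admissible array, put $\tE(\cdot)=\E\{\,\cdot\,\Psi(\bY)\}/\E\Psi(\bY)$, and let $\bm v_i^\trans$ be the rows of $\bV$. Let $m_i$ be nonrandom numbers with $|m_i|\le C_0$. Then, uniformly in $z$,
\[
 \tE\sum_i|\bm v_i|^4\le CT,\qquad\tE\Bigl|\sum_im_iA_{ii}\bm v_i\Bigr|\le CK\sqrt T.
\]
\end{lemma}
\begin{proof}
Let $\calF_t$ be generated by the first $t$ columns. The variable
\[
 \bar\varphi_t=\E\{\Psi(\bY)\mid\calF_t\}/\E\{\Psi(\bY^{(t)})\mid\calF_{t-1}\}
\]
is an average of $\varphi_t(\bD_t)$ over the later columns, with weights free of $\bm u_t$. It therefore also satisfies \eqref{eq:phimoments}. Under the weighted law, the conditional density of $\bm u_t$ given $\calF_{t-1}$, relative to its original law, is $\mathsf d_t=\bar\varphi_t/\E_t\bar\varphi_t$. Hence
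\[
 \mathsf d_t\le C,\qquad\E_t(\mathsf d_t-1)^2\le C\theta^2.
\]

Let $S$ be a bounded vector statistic with $\E_t|S-S^{(t)}|^2\le C/T$ for all $t$. Its martingale differences $\Delta_t$ under the original law satisfy
\[
 \E(|\Delta_t|^j\mid\calF_{t-1})\le2^j\E(|S-S^{(t)}|^j\mid\calF_{t-1}),\qquad j\ge1.
\]
Under the weighted law these conditional moments increase by at most a constant factor. The conditional mean becomes $\E\{\Delta_t(\mathsf d_t-1)\mid\calF_{t-1}\}$, whose norm is at most $C\theta/\sqrt T=CK/T$. Thus $S-\E S$ is a drift of norm at most $CK$ plus a weighted-law martingale with bounded second moment. In particular,
\begin{equation}\label{eq:S}
 \tE|S-\E S|\le CK.
\end{equation}

By Lemma~\ref{lem:delete}, this applies to $S=(A_{ii})_{i\le N}$, because
\[
 \E_t\sum_i|A_{ii}-A_{ii}^{(t)}|^2\le T^{-2}\sum_i\E_t|(\bA^{(t)}\bm u_t)_i|^4\le C/T.
\]
It also applies to $S=\bm g^\trans\bV$ for every unit vector $\bm g$, because Cauchy--Schwarz gives $\E_t(|\bm g^\trans\bm\beta_t|^2|\bm r_t-\bm a|^2)\le C/T$. Moreover,
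\[
 |\E_t\bm g^\trans\bm\beta_t|=\Bigl|\E_t\frac{\bm g^\trans\bA^{(t)}\bm u_t}{\sqrt T}\Bigl(\frac1{1+k}-\frac1{1+\bar k}\Bigr)\Bigr|\le\frac CT,
\]
so $\bV=\sum_t\bm\beta_t\bm r_t^\trans$ satisfies $|\E\bV|\le C$. It follows that $\tE|\bm g^\trans\bV|\le CK|\bm g|$ for every fixed $\bm g$.

Now write $A_{ii}=\E A_{ii}+(A_{ii}-\E A_{ii})$. For the first part take $g_i=m_i\E A_{ii}$, so that $|\bm g|\le C\sqrt T$. For the second use Cauchy--Schwarz, $|\bV|\le C\sqrt T$ and \eqref{eq:S}. This proves the second bound of the lemma.

The drift bound for $\bm g^\trans\bV$ is uniform over unit vectors $\bm g$, and $\bV$ has a fixed number of columns. Hence $\bV$ is a weighted-law martingale plus a matrix of Frobenius norm at most $CK$. The latter contributes at most $CK^4\le CT$ to $\sum_i|\bm v_i|^4$. Apply \eqref{eq:rosenthal} with $j=4$ to each row of the martingale. The conditional variances of a row sum to at most $C$, which contributes $CN$ in total. The fourth moments contribute at most $CT$, since
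\[
 \E_t\sum_i|\bm v_i-\bm v_i^{(t)}|^4\le\E_t(|\bm\beta_t|^4|\bm r_t-\bm a|^4)\le C.\qedhere
\]
\end{proof}

\subsection{Replacing one date}
Fix a nonzero column $t$ and condition on all the others. In the next lemma $\bm v_i$ and $A_{ii}$ refer to $\bV^{(t)}$ and $\bA^{(t)}$. Put
\[
 \varrho=T^{-2}\sum_i\|\bm v_i\|_\HH^4,\qquad\bm\tau=\sum_i(\E u_{it}^3)A_{ii}\bm v_i.
\]
Since $\sum_i\|\bm v_i\|_\HH^2\le CT$, we have $\varrho\le C$.

\begin{lemma}[One replacement]\label{lem:replace}
Let $\E_t^{\mathrm G}$ integrate over a standard normal column $t$. Then
\[
 |\E_t\varphi_t(\bD_t)-\E_t^{\mathrm G}\varphi_t(\bD_t)|
 \le C\theta(T^{-3/4}+T^{-3/2}\|\bm\tau\|_\infty)+C\theta^2(T^{-1/2}+\varrho^{1/2}).
\]
\end{lemma}
\begin{proof}
We drop the index $t$ and write $\|\cdot\|$ for $\|\cdot\|_\HH$. Let $\bar\bD(\bm a)$ be \eqref{eq:D} with $(\bar k,\bar\ell)$ in place of $(k,\ell)$. It is a quadratic polynomial in $\bm a\in\HH$, is the same polynomial under both laws, and satisfies $\bar\bD\preceq C_0\I$. Steps 1--3 replace $\bD$ by $\bar\bD$. They apply under both laws, with $\bm\tau=\bm0$ in the Gaussian case.

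\emph{Step 1: splitting $\bm a$.} Write $\bm a=\sum_i\bm d_i$ with $\bm d_i=\bm v_iu_i/\sqrt T$. Then $\sum_i\E\|\bm d_i\|^2\le C$ and $\sum_i\E\|\bm d_i\|^4\le C\varrho$. Let $\bm a_1$ be the centered sum of the $\bm d_i\mathbf 1\{\|\bm d_i\|\le1\}$, and let $\bm a_2=\bm a-\bm a_1$. The $i$th summand of $\bm a_2$ has second moment at most $\E\|\bm d_i\|^4$. By \eqref{eq:rosenthal},
\begin{equation}\label{eq:split}
 \E\|\bm a_1\|^8\le C,\qquad\E\|\bm a_2\|^4\le C\varrho.
\end{equation}

\emph{Step 2: linearizing in $\bD-\bar\bD$.} Let $\delta_*=\min\{1,\oint_{\mathcal C}(|k-\bar k|+|\ell-\bar\ell|)\,|dz|\}$, so that $\E\delta_*^2\le C/T$. By \eqref{eq:cauchy} and \eqref{eq:ratio},
\[
 \|\bD\|+\|\bar\bD\|\le C(1+\|\bm a\|^2),\qquad\|\bD-\bar\bD\|\le C(1+\|\bm a\|^2)\delta_*.
\]
The triangle with vertices $\bm0,\bD,\bar\bD$ lies in the set where \eqref{eq:phi} holds. Hence, by \eqref{eq:split},
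\[
 \E\bigl|\varphi(\bD)-\varphi(\bar\bD)-\nabla\varphi(\bm0)[\bD-\bar\bD]\bigr|
 \le C\theta^2\E\{(1+\|\bm a\|^4)\delta_*\}\le C\theta^2(T^{-1/2}+\varrho).
\]

\emph{Step 3: the linear term.} Its mean is at most $\theta\|\E(\bD-\bar\bD)\|_\infty$ in absolute value. Fix $\lambda\in\calL$ and put $\delta=k-\bar k$. First,
\[
 \E\Bigl(\frac\ell{1+k}-\frac{\bar\ell}{1+\bar k}\Bigr)
 =-\frac1{1+\bar k}\E\Bigl\{\Bigl(\frac\ell{1+k}-\frac{\bar\ell}{1+\bar k}\Bigr)\delta\Bigr\}=O(T^{-1}).
\]
Next,
\[
 \frac1{1+k}-\frac1{1+\bar k}=-\frac\delta{(1+\bar k)^2}+\frac{\delta^2}{(1+\bar k)^2(1+k)}.
\]
This multiplies $(\bm r-\bm a)(\bm r-\bm a)^\trans$. For the term linear in $\delta$, expanding the moments gives $\E\delta=0$, $\E(\bm a\delta)=T^{-3/2}\bm\tau$ and
\[
 \E(\bm a\bm a^\trans\delta)=T^{-2}\Bigl\{2\bV^\trans\bA\bV+\sum_i(\E u_i^4-3)A_{ii}\bm v_i\bm v_i^\trans\Bigr\}=O(T^{-1}).
\]
The remaining term is at most $C\min(|\delta|,\delta^2)$, because $|\delta|\le C(1+k)$. Since $\min(|\delta|,\delta^2)^{4/3}\le\delta^2$, H\"older's inequality and \eqref{eq:split} give
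\begin{align*}
 \E\{(1+|\bm a|^2)\min(|\delta|,\delta^2)\}
 &\le C(\E\delta^2)^{3/4}+C(\E\|\bm a_2\|^4\,\E\delta^2)^{1/2}\\
 &\le CT^{-3/4}+C(\varrho/T)^{1/2}.
\end{align*}
As $T^{-1/2}\le\theta$, Steps 2 and 3 show that $|\E\varphi(\bD)-\E\varphi(\bar\bD)|$ obeys the bound in the lemma.

\emph{Step 4: replacing the coordinates.} Put $\phi(\bm a)=\varphi\{\bar\bD(\bm a)\}-\nabla\varphi(\bm0)[\bar\bD(\bm a)]$. The subtracted term is quadratic in $\bm u$, so it has the same mean under both laws. The chain rule and \eqref{eq:phi} give
\[
 \|\nabla^2\phi(\bm a)\|\le C\theta^2(1+\|\bm a\|)^2,\qquad
 \|\nabla\phi(\bm a)\|+\|\nabla^3\phi(\bm a)\|\le C\theta^2(1+\|\bm a\|)^3.
\]
Replace the $u_i$ by standard normal variables one at a time. At step $i$, expand $\phi$ to second order around the sum $\bm a_0$ of the other terms. The polynomial part has the same mean under both laws. Bound the remainder by the third derivative if $\|\bm d_i\|\le1$, and by the second derivative otherwise. In both cases it is at most
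\[
 C\theta^2(1+\|\bm a_0\|)^3(\|\bm d_i\|^3+\|\bm d_i\|^4).
\]
Here $\bm a_0$ is independent of $\bm d_i$, and $\E\|\bm a_0\|^4\le C$. Cauchy--Schwarz gives $\sum_i\E\|\bm d_i\|^3\le C\varrho^{1/2}$. The total error is therefore at most $C\theta^2\varrho^{1/2}$.
\end{proof}

\begin{proposition}[Multiplicative comparison]\label{prop:lindeberg}
Let $\E^{\mathrm G}$ denote expectation under $\PG$. Uniformly in $\calB$, $d$ and $1\le K\le T^{1/4}$,
\[
 |\log\E\Psi(\bY)-\log\E^{\mathrm G}\Psi(\bY)|\le CK/T^{1/4}.
\]
\end{proposition}
\begin{proof}
Replace the columns by Gaussian columns one at a time. At step $t$ the two expectations are $\E\{\Psi(\bY^{(t)})\E_t\varphi_t(\bD_t)\}$ and $\E\{\Psi(\bY^{(t)})\E_t^{\mathrm G}\varphi_t(\bD_t)\}$. By \eqref{eq:phimoments}, both are at least $e^{-C\theta}\E\Psi(\bY^{(t)})$.

The current array with column $t$ set to zero is admissible. For its weighted law, Lemma~\ref{lem:weighted} and \eqref{eq:cauchy} give $\tE\varrho\le C/T$ and $\tE\|\bm\tau\|_\infty\le CK\sqrt T$. By Lemma~\ref{lem:replace}, the two expectations differ by at most $\E\Psi(\bY^{(t)})$ times
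\[
 C\theta(T^{-3/4}+K/T)+C\theta^2T^{-1/2}\le C\theta T^{-3/4}.
\]
Their logarithms thus differ by at most $C\theta T^{-3/4}$. Summing over the $T$ dates proves the claim.
\end{proof}

\subsection{Increasing events}
\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Let $\varpi=\PG(Z_T\in\calA_T)$. Choose $x\ge1$ and $K$ with $\varpi\ge e^{-x^2}$, $K/x\to\infty$ and $K=o(T^{1/4})$. For a symmetric matrix $\bM$ and $b,\varsigma>0$, put
\[
 f(\bM;b,\varsigma)=\varsigma^{-1}\bigl[\bM\{\I-\bM/(b\sqrt T)\}^{-1}\bigr]_{11}\quad\text{if }\bM\prec b\sqrt T\I,
\]
and $f=\infty$ otherwise. This is increasing in $\bM$, because $\bM(\I-\bM/v)^{-1}=v\{(\I-\bM/v)^{-1}-\I\}$. For a matrix function $\bM$, define
\[
 f_+(\bM)(\lambda)=\sup f\{\bM(\lambda);b,\varsigma\}+\frac{C_2}{\sqrt T},\qquad
 f_-(\bM)(\lambda)=\inf f\{\bM(\lambda);b,\varsigma\}-\frac{C_2}{\sqrt T}.
\]
The extrema are over $b$ and $\varsigma$ within $C_2T^{-1/2}$ of $b_T(\lambda)$ and $\sigma_T(\lambda)$. For large $C_2$, Lemma~\ref{lem:spec} and \eqref{eq:ZY} give $f_-(\bY)\le Z_T\le f_+(\bY)$ on $\mathcal E_T$.

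Let $\calB^\pm$ consist of the $\bM$ for which $f_\pm(\bM)$ dominates some member of $\calA_T$ pointwise. These sets are nonempty and increasing. Let $F^\pm$ be the associated functions. On $\mathcal E_T$,
\begin{equation}\label{eq:sandwich}
 \{F^-(\bY)>0\}\subset\{Z_T\in\calA_T\}\subset\{F^+(\bY)\ge0\}.
\end{equation}

When $\|\bM\|_{\mathrm{op}}\le CT^{1/4}$, the derivatives of $f$ in $\bM$ and $b$ are $O(1)$, and its derivative in $\varsigma$ is $O(T^{1/4})$. Hence, on $\mathcal E_T^*$ and for $|s|\le T^{1/4}$,
\[
 \|f_\pm(\bY+s\I)-Z_T\|_\infty\le C(|s|+T^{-1/4}).
\]
On this event, $F^\pm(\bY)>-s$ implies $Z_T+C(s+T^{-1/4})\in\calA_T$ for $0\le s\le x$. Likewise, $Z_T-C(2s+T^{-1/4})\in\calA_T$ implies $F^\pm(\bY)>s$ for $0<s\le x$. Since $xT^{-1/4}\to0$, \eqref{eq:good} and \eqref{eq:regular} verify the two tail conditions of Lemma~\ref{lem:unsmooth}, with $\bM'$ distributed as $\bY$ under $\PG$.

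Proposition~\ref{prop:lindeberg} supplies the remaining condition. Both outer events in \eqref{eq:sandwich} therefore have $\PP$-probability $\{1+o(1)\}\varpi$. Finally, $\PP(\mathcal E_T^c)=o(\varpi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $\varpi=\PP(G_T\in\calA_T)$. By Theorem~\ref{thm:univ}, it suffices to show that $\PG(Z_T\in\calA_T)\sim\varpi$. Choose $x\to\infty$ and $K$ with $\varpi\ge e^{-x^2}$, $K/x\to\infty$ and $K=o(T^{1/6})$. By Lemma~\ref{lem:couple}, $\|Z_T-U\|_\infty\le\delta:=Cx^2/\sqrt T$ outside an event of probability $o(\varpi)$. Note that $x\delta\to0$.

It remains to show that $\PP(U\pm\delta\in\calA_T)\sim\varpi$, conditionally on any sequence of regular eigenvalues. Apply Lemma~\ref{lem:unsmooth} to $\calB=\{f:f\pm\delta\in\calA_T\}$, with $\bM=U$ and $\bM'=G_T$. Its tail conditions follow from \eqref{eq:regular}, so we need only $\E\Psi(U)\sim\E\Psi(G_T)$.

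In $U=n^{-1/2}\sum_ic_i(\gamma_i^2-1)$, replace the variables $\gamma_i^2-1$ one at a time by independent $\mathcal N(0,2)$ variables. Call the resulting Gaussian process $G^\circ$. Let $U^{(i)}$ be the current sum without its $i$th term. The first two moments match, and $\|c_i\|_\HH\le C$. For either variable $\xi$, Lemma~\ref{lem:smooth} bounds the mean of the third-order Taylor remainder by
\[
 C\theta^3\E(|\xi|^3e^{C\theta|\xi|})\,\E\Psi(U^{(i)})\le C\theta^3\E\Psi(U^{(i)}).
\]
By Jensen's inequality, both expectations being compared are at least $e^{-C\theta}\E\Psi(U^{(i)})$. Thus $|\log\E\Psi(U)-\log\E\Psi(G^\circ)|\le CK^3/\sqrt T\to0$.

The covariance kernels of $G^\circ$ and $G_T$ differ by $2\Delta(\lambda,\mu)/\{\sigma_T(\lambda)\sigma_T(\mu)\}$, where $\Delta(\lambda,\mu)=\Cov_{\nu^\circ}(\omega_\lambda,\omega_\mu)-\Cov_{\nu_T}(\omega_\lambda,\omega_\mu)$. By regularity and \eqref{eq:partial}, the analytic extension of $\Delta$ is $O(T^{-1/2})$ on $\mathcal C\times\mathcal C$. Put $\phi_z(\lambda)=\{(z-\lambda)\sigma_T(\lambda)\}^{-1}$, which is bounded in $\HH$ for $z\in\mathcal C$. Cauchy's formula in both variables writes the kernel difference as an integral of $\phi_z\otimes\phi_{z'}$ against a measure of total variation $O(T^{-1/2})$.

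Take $G^\circ$ and $G_T$ independent, and let $G^s=\sqrt s\,G^\circ+\sqrt{1-s}\,G_T$. By Gaussian integration by parts, $\partial_s\E\Psi(G^s)$ is one half of $\E\nabla^2\Psi(G^s)$ applied to the kernel difference. Hence $|\partial_s\log\E\Psi(G^s)|\le CK^2/\sqrt T\to0$, which completes the proof.
\end{proof}

\section{Cauchy transformation and size proofs}
In this appendix $\eta=\eta_T$ is as in Theorem~\ref{thm:size} and $x=x_\eta$. Thus $x\to\infty$, $x^2/\sqrt T\to0$ and $\log(1/\eta)=x^2/2+O(\log x)$. In the first two subsections we work under $\PG$, conditionally on regular eigenvalues. All error terms are uniform in those eigenvalues, in the ridges and in the weights.

\subsection{Localization}
By \eqref{eq:cmoments}, for $0\le a\le2x$,
\begin{equation}\label{eq:cgf}
 \chi_\lambda(a):=\log\E e^{aU(\lambda)}=-\frac12\sum_i\log\Bigl\{1-\frac{2ac_i(\lambda)}{\sqrt n}\Bigr\}
 =\frac{a^2}2+\frac{\kappa_T^\circ(\lambda)a^3}{\sqrt T}+o(1).
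\end{equation}
In particular, $\chi_\lambda(a)=a^2/2+o(x)$.

\begin{lemma}[Relevant range of $U$]\label{lem:local}
Outside an event of probability $o(\eta)$, either $-Cx\le U<x-1$ throughout $\calL$, or $0\le U\le x+1$ throughout $\calL$.
\end{lemma}
\begin{proof}
By \eqref{eq:max} and \eqref{eq:Ubound}, $\|U\|_\infty+\|U'\|_\infty\le Cx$ outside an event of probability $2e^{-x^2}=o(\eta)$. There is then a fixed grid of $O(x)$ points such that every value of $U$ is within $1/2$ of its value at the nearest grid point. Chernoff's bound at $a=x$ gives
\[
 \PP\{U(\lambda)>x+1/2\}\le\exp\{-x^2/2-x/2+o(x)\}.
\]
If $U(\lambda)\ge x-3/2$ and $U(\mu)\le1/2$, then $U(\lambda)-\rho_0U(\mu)\ge x-2$. This difference has variance at most $1-\rho_0^2+o(1)$. Expanding its cumulant generating function as in \eqref{eq:cgf}, Chernoff's bound at $a=x$ shows that the event has probability at most $\exp\{-(1+\rho_0^2)x^2/2+o(x^2)\}$. Sum these bounds over the grid points and their pairs.
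\end{proof}

\subsection{A mixture of likelihood ratios}
Let $\mathcal I=[x-\sqrt x,x+\sqrt x]$ and
\[
 L_\lambda(u)=\int_{\mathcal I}a\,e^{au-\chi_\lambda(a)}\,da.
\]
For all real $u$,
\begin{equation}\label{eq:Lslope}
 (\log L_\lambda)'(u)\in\mathcal I,\qquad\log L_\lambda(u)-\log L_\mu(u)=o(x).
\end{equation}
On $\mathcal I$ we have $|a^3-x^3|/\sqrt T=o(|a-x|)$. Completing the square in \eqref{eq:cgf} and using dominated convergence gives
\begin{equation}\label{eq:laplace}
 L_\lambda(u)\sim\sqrt{2\pi}\,x\exp\{u^2/2-\kappa_T^\circ(\lambda)x^3/\sqrt T\}\qquad\text{uniformly for }|u-x|\le1.
\end{equation}

\begin{lemma}[Pareto tail of the mixture]\label{lem:pareto}
Let $\widetilde w$ be any probability measure on $\calL$, and put $M=\int L_\lambda\{U(\lambda)\}\,\widetilde w(d\lambda)$. If $\log y=x^2/2+o(x)$, then $y\,\PP(M\ge y)\to1$.
\end{lemma}
\begin{proof}
Under the density $\exp\{aU(\lambda)-\chi_\lambda(a)\}$, the $\gamma_i$ remain independent and centered normal, with variances $\{1-2ac_i(\lambda)/\sqrt n\}^{-1}$. The process $U$ then has the law of
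\[
 U_{\lambda,a}(\mu)=\frac1{\sqrt n}\sum_i\frac{c_i(\mu)\gamma_i^2}{1-2ac_i(\lambda)/\sqrt n}
\]
with standard normal $\gamma_i$. Let $M_\lambda(a)$ be $M$ evaluated at $U_{\lambda,a}$. Insert the factor $M/M$ in $\E\mathbf 1\{M\ge y\}$ and change measure. This gives
\begin{equation}\label{eq:change}
 y\,\PP(M\ge y)=\int\E I_\lambda\,\widetilde w(d\lambda),\qquad
 I_\lambda=\int_{\mathcal I}\frac{ay}{M_\lambda(a)}\mathbf 1\{M_\lambda(a)\ge y\}\,da.
\end{equation}
By \eqref{eq:abel} and \eqref{eq:cmoments}, for $0\le a\le2x$,
\begin{equation}\label{eq:drift}
 \partial_aU_{\lambda,a}(\mu)=\frac2n\sum_i\frac{c_i(\lambda)c_i(\mu)\gamma_i^2}{\{1-2ac_i(\lambda)/\sqrt n\}^2}
 =\Gamma_T(\lambda,\mu)+O\Bigl(\frac{x+\calM}{\sqrt T}\Bigr).
\end{equation}
Let $\Pi_a$ be the probability measure proportional to $L_\mu\{U_{\lambda,a}(\mu)\}\,\widetilde w(d\mu)$. Then
\begin{equation}\label{eq:Mslope}
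 \partial_a\log M_\lambda(a)=\int(\log L_\mu)'\{U_{\lambda,a}(\mu)\}\,\partial_aU_{\lambda,a}(\mu)\,\Pi_a(d\mu).
\end{equation}

We first bound $I_\lambda$. If $\calM\le c_0\sqrt T$ with $c_0$ small, then \eqref{eq:Mslope} is at least $\rho_0x/4$, so $I_\lambda\le8/\rho_0$. Always $I_\lambda\le4x^{3/2}$, and $\PP(\calM>c_0\sqrt T)$ is exponentially small in $T$. That event therefore contributes $o(1)$ to \eqref{eq:change}.

Partition $\calL$ into $O(x)$ intervals of length at most $1/x$. Those with $\widetilde w$-mass below $x^{-2}$ have total mass $O(1/x)$. Also $\PP(\calM>x^{1/4})\to0$. It thus suffices to prove that $I_\lambda\to1$ uniformly when $\calM\le x^{1/4}$ and $\lambda$ lies in an interval of mass at least $x^{-2}$.

In that case, \eqref{eq:Ubound} and \eqref{eq:drift} give $U_{\lambda,a}(\mu)=a\Gamma_T(\lambda,\mu)+O(x^{1/4})$. The kernel $\Gamma_T$ is at most one and is uniformly Lipschitz, so $\Gamma_T(\lambda,\mu)=1-O(1/x)$ on the interval containing $\lambda$. By \eqref{eq:Lslope},
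\begin{equation}\label{eq:Mlevel}
 \log M_\lambda(a)=\log L_\lambda(a)+O(x^{5/4}),\qquad a\in\mathcal I.
\end{equation}
By \eqref{eq:Lslope} and \eqref{eq:laplace}, $\log L_\lambda(x\pm\sqrt x)=\log y\pm\{1+o(1)\}x^{3/2}$. Hence $M_\lambda/y$ tends to zero at the left end of $\mathcal I$ and to infinity at the right end.

The ridges $\mu$ with $\Gamma_T(\lambda,\mu)\le1-x^{-1/2}$ contribute at most $L_\lambda(a)\exp[-\{1+o(1)\}x^{3/2}]$ to $M_\lambda(a)$. By \eqref{eq:Mlevel}, their $\Pi_a$-mass tends to zero. Thus \eqref{eq:Mslope} equals $\{1+o(1)\}a$ on $\mathcal I$. The substitution $v=\log\{M_\lambda(a)/y\}$ gives $I_\lambda\to\int_0^\infty e^{-v}\,dv=1$.
\end{proof}

\subsection{Proofs for the combined test}
\begin{proof}[Proof of Theorem~\ref{thm:size}]
The rejection region $\calA=\{f:\int g(f)\,dw_T\ge\cot(\pi\eta)\}$ is closed and increasing. Write $\Lambda=\Lambda_T(\eta,w_T)$, so that $1\le\Lambda\le e^{o(x)}$. In Lemma~\ref{lem:pareto}, take
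\[
 \widetilde w(d\lambda)=\Lambda^{-1}e^{\kappa_T(\lambda)x^3/\sqrt T}\,w_T(d\lambda).
\]

We first treat $\widetilde Z$, conditionally on regular eigenvalues. Put $\widetilde u=u+\sigma_Tu^2/(b_T\sqrt T)$. If $|u-x|\le1$, then $\widetilde u^2/2=u^2/2+\sigma_Tx^3/(b_T\sqrt T)+o(1)$. Mills' ratio and \eqref{eq:laplace} give
\[
 \pi g(\widetilde u)\sim\frac1{1-\Phi(\widetilde u)}\sim e^{\kappa_T(\lambda)x^3/\sqrt T}L_\lambda(u).
\]
If $-Cx\le u\le x-1$, the first and last of these expressions are bounded above by $\exp\{x^2/2-x+o(x)\}=o(1/\eta)$. Both are nonnegative when $u\ge0$.

In the first case of Lemma~\ref{lem:local}, it follows that $\widetilde Z\notin\calA$ and $\Lambda M=o(1/\eta)$. In the second case,
\[
 \pi\int g(\widetilde Z)\,dw_T=\{1+o(1)\}\Lambda M+o(1/\eta).
\]
Now $\pi\cot(\pi\eta)\sim1/\eta$. Up to probability $o(\eta)$, the event $\{\widetilde Z\in\calA\}$ therefore lies between two events of the form $\{M\ge y\}$ with $y\sim1/(\Lambda\eta)$. Lemma~\ref{lem:pareto} applies to both. Irregular eigenvalues have probability $o(\eta)$, so
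\begin{equation}\label{eq:tilde}
 \PG(\widetilde Z\in\calA)\sim\Lambda\eta.
\end{equation}

We next pass to $\varpi=\PG(Z_T\in\calA)$. The variable $\Xi=Cx(|\rho-1|+T^{-1/2})$ is independent of $Z_T$. By Lemma~\ref{lem:couple}, $\|Z_T-\widetilde Z\|_\infty\le\Xi\le1$ outside an event of probability $o(\eta)$. Since $n\rho\sim\chi_n^2$ and $x^2/\sqrt T\to0$, we have $\E e^{Cx\Xi}\to1$ for every fixed $C$. Conditioning on $\Xi$ in \eqref{eq:shift} gives
\[
 \PG(\widetilde Z\in\calA)\le\max(\varpi,e^{-2x^2})\,\E e^{Cx\Xi}+o(\eta).
\]
As $e^{-2x^2}=o(\eta)$, \eqref{eq:tilde} implies $\varpi\ge\{1-o(1)\}\Lambda\eta$. In particular, \eqref{eq:regular} applies. Choose $s_T$ with $xs_T\to0$ and $\PP(\Xi\le s_T)\to1$. Then
\[
 \PG(\widetilde Z\in\calA)\ge\PP(\Xi\le s_T)\,\PG(Z_T-s_T\in\calA)-o(\eta)\ge\{1-o(1)\}\varpi.
\]
Hence $\varpi\sim\Lambda\eta$. Since $\log\varpi=o(T^{1/2})$, Theorem~\ref{thm:univ} gives the same conclusion under $\PP$.
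\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Let $\log(1/\eta_T)=o(T^{1/3})$ and suppose that \eqref{eq:range} fails. Along a subsequence there are then weights $w_T$ and levels $\eta_T'\ge\eta_T$, with $\eta_T'\to0$, for which the ratio of size to level stays away from one. But $x_{\eta_T'}^3/\sqrt T\to0$, so $\Lambda_T(\eta_T',w_T)\to1$. This contradicts Theorem~\ref{thm:size}.

Conversely, suppose that $\log(1/\eta_T)\ge\epsilon T^{1/3}$ along a subsequence, for some $\epsilon>0$. Take $\eta_T'=\exp(-\epsilon T^{1/3})\ge\eta_T$. Then $x_{\eta_T'}^3/\sqrt T\to(2\epsilon)^{3/2}$. By Proposition~\ref{prop:pop}, $\kappa_T\ge c_0$. Theorem~\ref{thm:size} shows that, for any $w_T$, the ratio of size to level at $\eta_T'$ has lower limit at least $\exp\{c_0(2\epsilon)^{3/2}\}>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:correct}]
Write $\Lambda=\Lambda_T(\eta,w_T)$. On $\mathcal E_T$, Lemma~\ref{lem:spec} gives $|\log(\widehat\Lambda_T/\Lambda)|\le Cx^3/T\to0$, and $\PP(\mathcal E_T^c)=o(\eta)$. The random threshold is therefore enclosed, on $\mathcal E_T$, between two nonrandom levels $\eta'\sim\eta/\Lambda$. For either of them, $\log(\eta/\eta')=O(1+x^3/\sqrt T)$, so $x_{\eta'}=x+O(x^{-1}+x^2/\sqrt T)$. Consequently,
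\[
 (x_{\eta'}^3-x^3)/\sqrt T=O(x/\sqrt T+x^4/T)\to0,
\]
and $\Lambda_T(\eta',w_T)\sim\Lambda$. Theorem~\ref{thm:size} gives $\PP\{p_{C,T}(w_T)\le\eta'\}\sim\eta'\Lambda\sim\eta$.
\end{proof}
\end{document}
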